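# A SHORT PROOF OF SECOND ORDER SUFFICIENCY FOR NONLINEAR PARABOLIC BOUNDARY CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note gives a short proof of the main theorem of GOLDBERG and TRÖLTZSCH /8/, thm. 4. The theorem concerns the heat equation in a smooth bounded domain of any dimension, with a nonlinear boundary condition in which the control appears linearly, bounds on the control, and finitely many integral state constraints. It derives local quadratic growth of the objective from the first order conditions, a linearized Slater condition, and coercivity on the linearizing cone.

Our proof uses that the Lagrange function is a quadratic polynomial in the boundary flux, the state and the control. The nonlinearity then leaves a single pointwise Taylor remainder, and one linear estimate controls all its effects. The proof also gives slightly more than /8/: the data of the objective and of the state constraints need only be bounded, and only the states, not the controls, have to be close.

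Let $D\subset\mathbb R^n$ be a bounded domain lying locally on one side of its $C^\infty$-boundary $\Gamma$, and put $\Sigma=(0,T)\times\Gamma$. Fix $\mu\ge0$, real numbers $u_1<u_2$ and $c_i$, times $t_i\in(0,T]$, and functions $q,f_i\in L_\infty(D)$, $i=1,\dots,k$. The problem is:

Minimize
$$\int_D(w(T,r)-q(r))^2\,dr+\mu\int_\Sigma u^2\,dS\,dt$$
subject to
$$w_t=\Delta w-w\ \text{ in }(0,T]\times D,\qquad w(0,\cdot)=0,\qquad \partial w/\partial n=b(t,r,w,u)\ \text{ on }\Sigma, \tag{1.1}$$
$$u_1\le u\le u_2\ \text{ a.e. on }\Sigma,\qquad \int_D f_i(r)\,w(t_i,r)\,dr\le c_i,\quad i=1,\dots,k.$$

The assumptions on $b$ are those of /8/. It has the form
$$b(t,r,x,u)=b_1(t,r,x)+b_2(t,r,x)\,u \tag{1.2}$$
and is of class $C^2$ in $(x,u)$. Together with its derivatives up to order two, it is measurable in $(t,r)$ and continuous in $(x,u)$, uniformly with respect to $(t,r)$. By the mean value theorem, the first and second derivatives are then bounded for bounded $x$ and $u_1\le u\le u_2$.

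## 2. Integral form of the problem and a linear estimate

We keep the setting of /8/. Choose $1<p<\infty$, $n/p<\sigma<\sigma'<1+1/p$ and $2/(\sigma'-\sigma)<\nu<\infty$. Then $W_p^\sigma(D)\subset C(\bar D)$. Put
$$X=C([0,T]\times\Gamma),\quad U_{\nu,p}=L_\nu((0,T),L_p(\Gamma)),\quad U_{ad}=\{u\in L_\infty(\Sigma): u_1\le u\le u_2\}.$$
As in /8/, the flux $B(x,u)=b(\cdot,\cdot,x,u)$ is understood to lie in $U_{\nu,p}$ for $x\in X$, $u\in U_{ad}$. The difference of two such fluxes is a bounded function. We write $\|\cdot\|_m$ for the norm of $L_m(\Sigma)$ or $L_m(D)$, and $(\cdot,\cdot)$ for the integral of a product over $\Sigma$ or $D$.

Let $A=-\Delta+I$ in $L_p(D)$ with homogeneous Neumann condition, and let $S(t)=e^{-tA}$. Let $N\varphi$ be the solution of $-\Delta w+w=0$, $\partial w/\partial n=\varphi$. The definition of mild solutions rests on the estimate of AMANN /1/,
$$\|AS(t)N\|_{L_p(\Gamma)\to W_p^\sigma(D)}\le c\,t^{-\gamma},\qquad 0<t\le T,\qquad \gamma=1-\tfrac12(\sigma'-\sigma)<1. \tag{2.1}$$
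It makes
$$C_t\varphi=\int_0^tAS(t-s)N\varphi(s)\,ds,\qquad (K\varphi)(t)=(C_t\varphi)|_\Gamma$$
continuous operators $C_t:U_{\nu,p}\to W_p^\sigma(D)$ and $K:U_{\nu,p}\to X$. The mild solution of (1.1) is $w(t)=C_tB(x,u)$, where $x$ is its trace on $\Sigma$. So the problem reads as follows.

**Problem (P):** Minimize
$$F(x,u)=\|C_TB(x,u)-q\|_2^2+\mu\|u\|_2^2$$
over the set $M$ of all $(x,u)\in X\times U_{ad}$ with
$$x=KB(x,u),\qquad g_i(x,u):=(f_i,C_{t_i}B(x,u))-c_i\le0,\quad i=1,\dots,k.$$

We also use the classical kernel $G(t,r,r')$ of $S(t)$, see ITÔ /10/. It is continuous on $(0,\infty)\times\bar D\times\bar D$, nonnegative and symmetric in $(r,r')$, and $\int_DG(t,r,r')\,dr=e^{-t}$. For $\chi\in C_0^\infty(D)$, Green's formula gives
$$(AS(t)N\varphi,\chi)=(N\varphi,AS(t)\chi)=\int_\Gamma\varphi\,S(t)\chi\,dS.$$
Hence $(AS(t)N\varphi)(r)=\int_\Gamma G(t,r,r')\varphi(r')\,dS_{r'}$, and $C_t$ and $K$ are integral operators with kernel $G(t-s,r,r')$, $s<t$. Taking $\varphi=1$ and using (2.1), we get
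$$\int_\Gamma G(t,r,r')\,dS_{r'}\le c\,t^{-\gamma},\qquad r\in\bar D. \tag{2.2}$$

**Lemma 1:** *Let $1\le m\le\infty$ and $a\in L_\infty(\Sigma)$. Then $C_t:L_m(\Sigma)\to L_m(D)$ and $K:L_m(\Sigma)\to L_m(\Sigma)$ are bounded, and $I-aK$ has a bounded inverse in $L_m(\Sigma)$.*

**Proof:** We apply Schur's test (/7/, thm. 6.18): if both partial integrals of a nonnegative kernel are at most $\kappa$, then its operator has norm at most $\kappa$ in every $L_m$.

For $C_t$, the two integrals are at most $1$ and $c\int_0^Tt^{-\gamma}dt$. For $K_\beta=e^{-\beta t}Ke^{\beta t}$, $\beta\ge0$, both are at most $c\int_0^Te^{-\beta t}t^{-\gamma}dt$, by (2.2) and symmetry. This bound is finite and tends to zero as $\beta\to\infty$. Thus $K$ is bounded, and for large $\beta$ the series
$$(I-aK)^{-1}=e^{\beta t}\sum_{j\ge0}(aK_\beta)^j\,e^{-\beta t}$$
converges in every $L_m(\Sigma)$. #

## 3. Lagrange function and first order optimality conditions

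Fix $(x_0,u_0)\in M$. All derivatives are taken at this point, and $b_x^0,b_u^0,\dots$ denote the derivatives of $b$ along it. For $h=(v,z)\in X\times L_\infty(\Sigma)$ we have
$$B'h=b_x^0v+b_u^0z,\qquad B''[h,h]=b_{xx}^0v^2+2b_{xu}^0vz,\qquad g_i'h=(f_i,C_{t_i}B'h).$$
We set $R=(I-b_x^0K)^{-1}$.

The *linearizing cone* $L(M)$ consists of all such $h$ with
$$v=KB'h,\qquad z\in\bigcup_{\lambda>0}\lambda(U_{ad}-u_0),\qquad \vartheta g(x_0,u_0)+g'h\le0\ \text{ for some }\vartheta\ge0. \tag{3.1}$$
The control $u_0$ is *regular* if there are $\bar h=(\bar v,\bar z)\in X\times(U_{ad}-u_0)$ and $\eta>0$ with
$$\bar v=KB'\bar h,\qquad g_i(x_0,u_0)+g_i'\bar h\le-\eta,\quad i=1,\dots,k. \tag{3.2}$$

Given multipliers $y_1\in L_1(\Sigma)$ and $y_2\in\mathbb R_+^k$, the Lagrange function is
$$L(x,u)=F(x,u)+(y_1,x-KB(x,u))+y_2^tg(x,u).$$
The first order conditions are
$$L_x=0,\qquad L_u(u-u_0)\ge0\quad\forall u\in U_{ad},\qquad y_2^tg(x_0,u_0)=0. \tag{3.3}$$

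The terms of $L$ that are linear in an increment $\varphi\in L_\infty(\Sigma)$ of the flux are collected in
$$\ell(\varphi)=\ell_0(\varphi)-(y_1,K\varphi),\qquad \ell_0(\varphi)=2\big(C_TB(x_0,u_0)-q,\,C_T\varphi\big)+\sum_{i=1}^k y_2^i\,(f_i,C_{t_i}\varphi).$$
Indeed, let $(x,u)=(x_0+v,u_0+z)$ and $\varphi=B(x,u)-B(x_0,u_0)$. Expanding the two squares in $F$ gives the exact identity
$$L(x,u)-L(x_0,u_0)=(y_1,v)+2\mu(u_0,z)+\ell(\varphi)+\|C_T\varphi\|_2^2+\mu\|z\|_2^2. \tag{3.4}$$
By the chain rule,
$$\begin{aligned}L'h&=(y_1,v)+2\mu(u_0,z)+\ell(B'h),\\ L''[h,h]&=\ell(B''[h,h])+2\|C_TB'h\|_2^2+2\mu\|z\|_2^2.\end{aligned} \tag{3.5}$$

**Lemma 2:** *If $L_x=0$, then $\ell=\ell_0R$, and $|\ell(\varphi)|\le c\|\varphi\|_1$ for all $\varphi\in L_\infty(\Sigma)$.*

**Proof:** Put $\psi=R\varphi\in L_\infty(\Sigma)$. Testing $L_x=0$ with $K\psi\in X$ gives $\ell(b_x^0K\psi)=-(y_1,K\psi)$. Hence
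$$\ell(\varphi)=\ell(\psi-b_x^0K\psi)=\ell(\psi)+(y_1,K\psi)=\ell_0(\psi).$$
The functions $C_TB(x_0,u_0)-q$ and $f_i$ are bounded, so the estimate follows from Lemma 1 with $m=1$. #

## 4. Quadratic growth under the second order condition

The plan of expanding the Lagrange function and comparing a feasible increment with an element of the linearizing cone is due to MAURER and ZOWE /12/. Its version with two norms is that of MAURER /11/. In /8/, Maurer's theorems are applied to (P). This line of work was continued by GOLDBERG and TRÖLTZSCH /9/ and by RAYMOND and TRÖLTZSCH /13/. We follow the same plan but invoke none of these results. The element of the cone is written down explicitly, using the familiar device of adding a multiple of the Slater direction, cf. ROBINSON /14/.

For $h=(v,z)$ let $\|h\|_2=\max(\|v\|_2,\|z\|_2)$. The second order condition of /8/ is

**(SOC)** For some $\delta>0$,
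$$L''[h,h]\ge\delta\|h\|_2^2\qquad\forall h\in L(M). \tag{4.1}$$

**Theorem:** *Under the assumptions of sections 1 and 2, let $(x_0,u_0)\in M$ with $u_0$ regular. Suppose that (3.3) and (SOC) hold with multipliers $y_1\in L_1(\Sigma)$, $y_2\in\mathbb R_+^k$. Then for every $\alpha\in(0,\delta/4)$ there is an $\varepsilon>0$ such that*
$$F(x,u)-F(x_0,u_0)\ge\alpha\big(\|x-x_0\|_2^2+\|u-u_0\|_2^2\big) \tag{4.2}$$
*for all $(x,u)\in M$ with $\|x-x_0\|_\infty<\varepsilon$.*

**Proof:** Let $(x,u)\in M$ and put
$$h=(v,z)=(x-x_0,u-u_0),\qquad\varphi=B(x,u)-B(x_0,u_0),\qquad\rho=\varphi-B'h.$$
Constants $c$ do not depend on $(x,u)$. The symbol $o(1)$ denotes a quantity tending to zero as $\|v\|_\infty\to0$, uniformly in $(x,u)\in M$ and in $(t,r)$.

*(a) Expansion.* Suppressing $(t,r)$, we obtain from (1.2)
$$\varphi=b(x_0+v,u_0)-b(x_0,u_0)+b_2(x_0+v)\,z.$$
Taylor's formula in the single real variable $v$ gives
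$$\rho=\big(\tfrac12b_{xx}^0+o(1)\big)v^2+\big(b_{xu}^0+o(1)\big)vz.$$
Each term contains a factor $v$, and therefore
$$\|\rho\|_2=o(1)\|h\|_2,\qquad\big\|\rho-\tfrac12B''[h,h]\big\|_1=o(1)\|h\|_2^2. \tag{4.3}$$
By feasibility and (3.3), we have $F(x,u)\ge L(x,u)$, $F(x_0,u_0)=L(x_0,u_0)$ and $L'h\ge0$. Insert $\varphi=B'h+\rho$ in (3.4) and compare with (3.5). This yields
$$\begin{aligned}F(x,u)-F(x_0,u_0)&\ge\tfrac12L''[h,h]+\ell\big(\rho-\tfrac12B''[h,h]\big)+\big(C_T(2B'h+\rho),C_T\rho\big)\\&=\tfrac12L''[h,h]+o(1)\|h\|_2^2,\end{aligned} \tag{4.4}$$
where the last step uses (4.3) and the two lemmas.

*(b) Correction.* Since $v=K\varphi$, we have $(I-b_x^0K)\varphi=b_u^0z+\rho$. Put
$$\psi=\varphi-R\rho\in L_\infty(\Sigma),\qquad\hat h=(K\psi,z)=h-(KR\rho,0).$$
Then $(I-b_x^0K)\psi=b_u^0z$, which means $\psi=B'\hat h$. So $\hat h$ solves the linear equation in (3.1). The state constraints are affine in the flux, hence
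$$g_i(x_0,u_0)+g_i'\hat h=g_i(x,u)-(f_i,C_{t_i}R\rho)\le c\|\rho\|_2 .$$
With this constant $c$, set $\lambda=c\|\rho\|_2/\eta$ and $\tilde h=\hat h+\lambda\bar h$. By (3.2), $\tilde h$ solves the same linear equation, and
$$(1+\lambda)g(x_0,u_0)+g'\tilde h\le0.$$
By convexity, its control component $z+\lambda\bar z$ lies in $(1+\lambda)(U_{ad}-u_0)$. Thus $\tilde h\in L(M)$. Moreover, by Lemma 1 and (4.3),
$$\|\tilde h-h\|_2\le\|KR\rho\|_2+\lambda\|\bar h\|_2=o(1)\|h\|_2. \tag{4.5}$$

*(c) Conclusion.* By (3.5) and the two lemmas, the symmetric bilinear form $L''$ is bounded with respect to $\|\cdot\|_2$. So (4.5) and (SOC) give
$$L''[h,h]=L''[\tilde h,\tilde h]+o(1)\|h\|_2^2\ge(\delta+o(1))\|h\|_2^2.$$
Together with (4.4) and $2\|h\|_2^2\ge\|v\|_2^2+\|z\|_2^2$, this proves (4.2). #

**Remarks:**

(i) The theorem contains /8/, thm. 4. There $q,f_i\in W_p^\sigma(D)\subset L_\infty(D)$, the multiplier $y_1$ lies in $U_{\nu,p}^*\subset L_1(\Sigma)$, and (4.2) is asserted only under the additional restriction $\|u-u_0\|_{U_{\nu,p}}<\varepsilon$.

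(ii) On $L(M)$ we have $v=KR(b_u^0z)$. Hence (4.1) may be stated with $\|z\|_2$ in place of $\|h\|_2$, after a change of $\delta$.

(iii) The linearity (1.2) was needed only for (4.3). For general $b$, the form $B''[h,h]$ contains the further term $b_{uu}^0z^2$, and Taylor's formula in $(v,z)$ gives (4.3) as $\|v\|_\infty+\|z\|_\infty\to0$. The same proof then yields (4.2) whenever this sum is small, which is the variant noted in /8/.

## 5. Comparison with earlier proofs

The proof in /8/ has three parts: Maurer's abstract theorems, a regularity theorem for $y_1$ obtained from adjoint semigroups, and separate remainder estimates for the terms of $L$, of which those for $F$ are only indicated. Here the first part is replaced by the formula $\tilde h=h-(KR\rho,0)+\lambda\bar h$, the second by the identity $\ell=\ell_0R$, and the third by (3.4) and (4.3).

Later proofs usually eliminate the state, see /3/–/6/. They need twice differentiability of the control-to-state mapping, estimates for adjoint states, and continuity of the reduced second derivative near $u_0$. They conclude by a splitting of directions or by contradiction with weakly convergent sequences. None of these steps occurs above. The nonlinear equation is never solved, all operators are frozen at $(x_0,u_0)$, and no compactness is used.

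Those papers reach further in other respects. They admit smaller cones and more general objectives, and /4/ treats pointwise state constraints. We make no claim for such extensions.

Several ingredients are borrowed. Integral equations with Green's function are the framework of TRÖLTZSCH /15/, and the exponential weight in Lemma 1 is Bielecki's. $L_1$-estimates of a linearized parabolic equation are used by CASAS and MATEOS /3/, lemma 2.3, where the estimate at the final time comes from the boundedness of an adjoint solution. Lemma 2 runs this duality in the opposite direction. Optimality in a uniform neighbourhood of the state alone is the strong local optimality of BAYEN, BONNANS and SILVA /2/, see also /3/. The contribution of this note is the reduction of the whole proof to Lemma 1 by working with the flux.
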